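# The Price of Adaptive Grouping in Contextual Bandits: Exponential in the Dimension, up to a $T^{1/6}$ Ceiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision support can be personalized by sorting users and tasks into groups with a decision tree and learning one action per group. If the number $m$ of groups is known, regret of order $\sqrt{mT}$ is attainable with only logarithmic dependence on the number $d$ of features. We determine what it costs not to know $m$. Consider two arms and i.i.d. uniform contexts in $[0,1)^d$. Let $P$ be the smallest factor such that one algorithm has regret at most $P\sqrt{mT}$ against every axis-aligned tree with $m$ leaves, for all $m$ at once. We prove that $P=2^{\Theta(\min\{d,\log T\})}$, up to a fixed power of $\log(dT)$. If $d/\log T\to\infty$ and $d$ is at most polynomial in $T$, then $P=T^{1/6\pm o(1)}$. The upper bound extends to any finite number of arms and any context density with a known upper bound, and it assumes nothing about the mean rewards. The lower bound applies to all algorithms, including in conformal decision support with a monotone human. The results concern regret, not running time.

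## 1. Introduction

A conformal decision support system shows a person a set of candidate labels and lets them choose one. The significance level $\alpha$ sets the size of this set, and the best level differs between people and between tasks. Wu and Li (2026) treat the choice of $\alpha$ as a contextual bandit. Their AGCB algorithm grows a tree of groups by splitting one feature at a time, in place of the $2^d$-ary splits of Perchet and Rigollet (2013).

The hope behind binary splits is that the learner pays for the groups that the population needs, and not for the number of features. Their analysis does not settle this. Its splitting rule takes the smoothness parameters as input, and its rates have the full dimension in the exponent.

When the number of groups $m$ is given, the hope is justified. Exponential weights over trees has regret $O(\sqrt{KmT\log(dKT)})$ with $K$ arms and uniform contexts. In supervised learning $m$ need not be given, because a complexity penalty selects it (Scott and Nowak, 2006). A bandit learner, however, pays for every experiment that tests whether more groups would help. This leaves the following question.

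*What does it cost to learn how many groups are needed, and how does that cost grow with the number of features?*

We answer it up to constants in the exponent.

1. **An exponential factor suffices.** For i.i.d. contexts with density at most a known $\bar p$, one algorithm has regret $(2^d\bar p\log_2(KT))^{C}\sqrt{KmT}$ against every $m$-leaf tree (Theorem 5.1). The constant $C$ is universal, so the power of the logarithm does not grow with $d$.

2. **In high dimension, adaptation fails.** Take two arms, uniform contexts and any $\kappa>0$. Let $m$ be large and $d\ge C_\kappa\log_2 m$. An algorithm with regret at most $B\ge\sqrt T$ on homogeneous populations has regret $\Omega(T\min\{1,m^{1-\kappa}/B\})$ on some population with $m$ groups (Theorem 5.2). Exponential weights with a fixed learning rate nearly attains this trade-off.

3. **The thresholds follow.** For two arms and uniform contexts, adaptation costs a factor polylogarithmic in $T$ exactly when $d=O(\log\log T)$. It costs $T^{o(1)}$ exactly when $d=o(\log T)$ (Corollary 5.5).

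Binary splits therefore remove the exponential dependence on $d$ when $m$ is known, but in the worst case it returns as the price of learning $m$.

## 2. Related Work

### 2.1. Grouped Bandits and Decision Support

Straitouri and Gomez Rodriguez (2024) introduced bandit selection of $\alpha$ under a monotonicity assumption on the human. Wu and Li (2026) added contexts and tree-shaped groups. Pasteris et al. (2024) compete with $m$ disjoint groups from a given dictionary, using a learning rate tuned to $m$.

Adaptation to unknown smoothness is impossible in some related models. These include bandits with a continuum of arms (Locatelli and Carpentier, 2018) and contextual bandits at margin-dependent rates (Gur et al., 2022). Our lower bound uses two arms and concerns worst-case rates.

### 2.2. Model Selection in Bandits

Foster et al. (2020) asked whether one contextual bandit algorithm can be near-optimal for every class in a nested sequence. Marinov and Zimmert (2021) answered negatively for specially constructed classes and found the trade-off between a small and a large class. Their lower bound for i.i.d. data concerns proper learners, which commit to a policy of the class before seeing the context. Ours holds for ordinary decision trees and for learners that choose where to explore. Turning small regret on one instance into a cap on exploration is a standard step (Lattimore, 2015).

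The closest positive result is due to Zhang (2026). It adapts to an unknown number of switches in time against an oblivious adversary, extending the stochastic result of Auer et al. (2019). We take two ideas from this line of work: search for improvements in randomly chosen pieces, and raise exploration only after an improvement has been found. Time intervals have no aspect ratio, whereas boxes have about $(\log T)^{d-1}$ dyadic aspect ratios. Our frames and cell trials (Section 4) are designed to avoid paying for these.

Testing for a better model with fewer labels than learning it would need also appears in Foster et al. (2019), and in property testing (Kearns and Ron, 2000; Balcan et al., 2012; Blum and Hu, 2018).

## 3. Problem Setting

There are $K\ge2$ arms, such as candidate significance levels, and $T\ge 2$ rounds. The pairs $(X_t,r_t)\in[0,1)^d\times[0,1]^K$ are i.i.d. The learner sees $X_t$, plays $A_t$ and observes $r_t(A_t)$. We write $\mu(x,a)=\mathbb E[r_t(a)\mid X_t=x]$.

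**Assumption 3.1.** The context has a density bounded above by a known constant $\bar p\ge1$.

### 3.1. Groupings and Regret

A policy $\pi$ maps contexts to distributions over arms. Its value $V(\pi)$ is its expected reward. Given the past, the learner's behavior in round $t$ is a policy $\pi_t$. After the last round it recommends a policy $\pi_{T+1}$. Its cumulative and simple regrets against $\pi^*$ are

$$R(T,\pi^*)=\sum_{t=1}^T\mathbb E[V(\pi^*)-V(\pi_t)],\qquad S(T,\pi^*)=\mathbb E[V(\pi^*)-V(\pi_{T+1})].$$

Let $\Pi_m$ be the class of binary decision trees with at most $m$ leaves. Each internal node compares one coordinate with an arbitrary threshold, and each leaf names an arm. The leaves are the groups.

### 3.2. The Price of Adaptation

For $K=2$ and uniform contexts, let $\mathrm{Price}(T,d)$ be the infimum of the numbers $P\ge1$ for which some algorithm guarantees

$$R(T,\pi^*)\le P\sqrt{mT}\quad\text{for all reward distributions, all } m\ge1\text{ and all }\pi^*\in\Pi_m.$$

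## 4. Methodology

The algorithm keeps a *baseline* policy $\pi$ and repeatedly tries to improve it. The *gain* of a policy $\rho$ is $V(\rho)-V(\pi)$. The *cost* of a stretch of rounds is the sum of $V(\pi)-V(\pi_t)$ over those rounds.

For a sufficiently large universal constant $C_0$, put

$$J=\lceil\log_2(\bar pT)\rceil,\qquad L=\lceil C_0\,2^{7d}\,\bar p\log_2(KT)\rceil .$$

A box is a product of intervals of the form $[a,b)$. It is *admissible* if all endpoints are multiples of $2^{-3J}$.

### 4.1. Local Fitting

For a region $U$, let $\mathrm{opt}(U,k)\ge0$ be the largest gain obtainable as follows: choose at most $k$ disjoint admissible boxes in $U$, play a fixed arm on each, and follow $\pi$ elsewhere.

**Lemma 4.1.** There is a procedure $\mathrm{Fit}(U,k,\lambda)$ that uses only rounds with $X_t\in U$ and departs from $\pi$ only on $U$. It lasts at most

$$N=L^3K\,\mathrm{vol}(U)\,k/\lambda^2$$

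rounds. It returns a policy $\rho$, equal to $\pi$ outside $U$, and a *certificate* $\ell$. With probability at least $1-7e^{-L}$, its cost is at most $\lambda N$ and

$$\mathrm{opt}(U,k)-\lambda\le\ell\le V(\rho)-V(\pi).$$

Copies of Fit on disjoint regions can run simultaneously, and their costs add.

### 4.2. Frames

For an integer $0\le j\le J$, let $b=\lfloor j/(4d)\rfloor+1$. A *frame* is given by $j$ and a vector $z$ of $d$ nonnegative integers with $3j/4\le b\sum_i z_i\le j$. It consists of two nested grids:

- *blocks*, with side lengths $2^{-bz_i}$ and volume $v$;
- *cells*, with side lengths $2^{-b(z_i+1)}$, of which each block contains $W=2^{bd}$.

Since $v\le2^{-3j/4}$ and $W\le2^{j/4+d}$,

$$vW^3\le8^d. \tag{1}$$

Since $\sum_iz_i<4d$, there are at most $(J+1)2^{5d}$ frames. Blocks and cells are admissible, and each frame has at most $2^{2J+d}$ cells.

There are few frames because each describes the shape of a group only to within a factor $W$, which can be polynomial in $T$. The next step keeps $W$ out of the regret.

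### 4.3. The Improvement Step

Suppose that many groups each offer a gain of about $\gamma$, and we seek a total gain of $2\varepsilon$. If we need more groups than one block can hold, a random sample of blocks contains enough of them. Otherwise the groups are either so numerous that no sampling is needed, or strong enough to be detected in single cells. In the last case we sample cells, and then search only the blocks in which a cell responded.

**Algorithm 1: Improve$(\pi,\sigma,\varepsilon)$, for $\sigma\le\varepsilon$.**

Consider every frame, every power of two $\gamma\in[4^{-d}/(2T),1]$, and every power of two $\lambda\in[\gamma/(2W),\gamma]$. For each such triple put $k=\lceil3\varepsilon/\gamma\rceil$, and repeat the following two trials $L$ times with fresh randomness.

1. **Block trial.** Keep each block independently with probability $\theta=\min\{1,16\varepsilon\gamma/\sigma^2\}$. Let $U$ be the union of the kept blocks. If $\mathrm{vol}(U)\le4\theta$, run $\mathrm{Fit}(U,k,\varepsilon)$ to obtain a candidate.

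2. **Cell trial**, run only if $16\varepsilon\gamma<\sigma^2$ and $\varepsilon<W\gamma$.
   - Keep each cell independently with probability $\theta'=\min\{1,L^2\varepsilon\lambda/\sigma^2\}$. End the trial if the kept volume exceeds $4\theta'$.
   - Run $\mathrm{Fit}(c,1,\lambda/2)$ on all kept cells $c$ simultaneously. *Flag* the cells with certificate at least $\lambda/2$.
   - If the flagged certificates sum to at least $2\varepsilon$, combine the policies of the flagged cells into one candidate. Its certificate is that sum.
   - Otherwise let $U$ be the union of the blocks containing a flagged cell, and run $\mathrm{Fit}(U,k,\varepsilon)$ to obtain a candidate.

Then play $\pi$ until exactly $\lceil L^{10}K/\sigma^2\rceil$ rounds have been used. If some candidate has certificate at least $2\varepsilon$, *succeed* and return it. Otherwise *fail*.

**Lemma 4.2.** Let $\sigma\ge T^{-1/2}$ and $m\le T$. Fix $\pi^*\in\Pi_m$ whose thresholds are multiples of $2^{-J}$. The trials fit within the allotted rounds, and with probability at least $1-T^{-2}$:

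- (i) the average cost per round is at most $\varepsilon$;
- (ii) a returned policy has gain at least $2\varepsilon$;
- (iii) the call succeeds if $V(\pi^*)-V(\pi)\ge L^6\max\{\varepsilon,\sigma\sqrt m\}$.

### 4.4. The Main Loop

**Algorithm 2.** Start from any baseline $\pi$. In epoch $e=0,1,2,\dots$, set $\sigma=2^{-e}$ and perform $L^6$ *sweeps*. A sweep starts with $\varepsilon=\sigma$ and calls Improve$(\pi,\sigma,\varepsilon)$.

- After a success, replace $\pi$ by the returned policy, double $\varepsilon$ and call Improve again.
- After a failure, end the sweep.

When the next call would not fit within the horizon, play $\pi$ until the end and recommend it.

Each doubling of the exploration cost is thus paid for by the improvement found just before it.

## 5. Theoretical Guarantees

### 5.1. Upper Bound

**Theorem 5.1.** There is a universal constant $C$ with the following property. Under Assumption 3.1, let $\Lambda=2^d\bar p\log_2(KT)$. For all $m\ge1$ and $\pi^*\in\Pi_m$, Algorithm 2 satisfies

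$$R(T,\pi^*)\le\Lambda^C\sqrt{KmT},\qquad S(T,\pi^*)\le\Lambda^C\sqrt{Km/T}.$$

As an example, suppose that $\mu(\cdot,a)$ is $\beta$-Hölder in the sup norm with constant $H$, for every arm, and depends on only $s$ features. A regular grid on those features bounds the regret against the optimal policy by

$$\min_{N\ge 1}\big\{2HTN^{-\beta}+\Lambda^C\sqrt{KN^sT}\big\}.$$

This gives the rate $T^{(\beta+s)/(2\beta+s)}$, up to the factor $\Lambda^C$, without knowledge of $\beta$, $H$ or the relevant features.

### 5.2. Lower Bound

**Theorem 5.2.** For each $\kappa\in(0,1)$ there are constants $c_\kappa\in(0,1]$, $m_\kappa$ and $C_\kappa=2^{O(1/\kappa)}$ with the following property. Let $K=2$, let contexts be uniform, and let

$$m\ge m_\kappa,\qquad d\ge C_\kappa\log_2m,\qquad B\ge\sqrt T.$$

Suppose that an algorithm has cumulative regret at most $B$ against the better arm whenever $\mu$ does not depend on the context. Then there is an instance, with $\mu$ constant on the leaves of a tree with at most $m$ leaves, whose optimal policy $\pi^*\in\Pi_m$ satisfies

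$$R(T,\pi^*)\ge c_\kappa T\min\{1,\;m^{1-\kappa}/B\}.$$

There is also such an instance with $S(T,\pi^*)\ge c_\kappa\min\{1,m^{1-\kappa}/B\}$.

The hard trees split each coordinate at most once along a path, always at its midpoint. They therefore obey the aspect-ratio restriction of AGCB.

*Remark 5.3 (Monotone humans).* The hard instances are conformal decision support problems. Take labels $\{1,2\}$ and the nested sets $\{1\}$ and $\{1,2\}$. In the notation of Appendix B, label 1 is correct with probability $\frac12+\frac\Delta4$. Given both labels, the human is correct with probability $\frac12(1+\Delta f(x))$, independently of the true label.

A singleton containing the truth always succeeds, so counterfactual monotonicity holds. Revealing the true label amounts to revealing the reward of the first arm, which the proof allows. The proof also applies unchanged to uniform features in $\{0,1\}^d$, where $\mu$ is 1-Lipschitz in $x$.

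### 5.3. The Price

The next statement is a standard consequence of EXP4. It shows that Theorem 5.2 is tight for cumulative regret, apart from $m^\kappa$ and a logarithm, whenever its lower bound exceeds $B$.

**Proposition 5.4.** Under Assumption 3.1, for every $0<B\le T$ there is an algorithm such that, for all $m$ and $\pi^*\in\Pi_m$,

$$R(T,\pi^*)\le B+C\,\frac{mKT\log(dK\bar pT)}{B},$$

where $C$ is universal. Tuning $B$ to a known $m$ gives regret $O\big(\sqrt{KmT\log(dK\bar pT)}\big)$.

**Corollary 5.5.** There are universal constants $c,C>0$ such that, for all $d\ge1$ and $T\ge2$,

$$c\,2^{\,c\min\{d,\log_2T\}}\le\mathrm{Price}(T,d)\le\min\Big\{(2^d\log_2(2T))^C,\;C\,T^{1/6}\sqrt{\log(dT)}\Big\}.$$

Moreover, for each $\kappa\in(0,1)$ there is $c'_\kappa>0$ such that $\mathrm{Price}(T,d)\ge c'_\kappa T^{1/6-\kappa}$ whenever $d\ge C_\kappa\log_2T$.

Wu and Li (2026) propose to remove tuning with a master algorithm that matches the best base learner up to an additive $\widetilde O(\sqrt T)$. No master has this property for arbitrary base learners. Applied to $O(\log T)$ copies of the algorithm of Proposition 5.4, it would give a polylogarithmic price at $d=\lceil\log_2T\rceil$, contradicting Corollary 5.5. This does not exclude adaptation over Hölder classes in fixed dimension, which Theorem 5.1 provides.

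## 6. Conclusion

For two arms and uniform contexts, learning how many groups a population needs costs a factor exponential in the dimension, until that factor saturates near $T^{1/6}$. Our constants $c$ and $C$ are far apart, so the bounds give no numerical guidance at the sizes of current human studies. We have not determined the exact base of the exponential, or the price without a bound on the context density. Algorithm 2 is not computationally efficient as stated.

## A. Proof of the Upper Bound

Let $C_1$ be the universal constant chosen in Appendix A.1. We take $C_0$ so large that $L$ exceeds each of the following:

- $200$, $24\cdot8^d$, $6C_1\bar p$ and $\ln(K2^{8dJ}+2)$;
- the number of frames multiplied by $2^d$;
- the number of values of $\gamma$, and the number of values of $\lambda$ for any frame and $\gamma$.

There are at most $2^{8dJ}$ admissible boxes.

### A.1. Proof of Lemma 4.1

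We use Theorem 2 of Beygelzimer et al. (2011). Suppose there are $N_e$ experts, one of which plays uniformly, and that $\ln(N_e/\delta)\le KH$. Then over $H$ rounds, with probability at least $1-\delta$, EXP4.P earns at least the total reward of the best expert minus $6\sqrt{KH\ln(N_e/\delta)}$.

Let $p=\min\{1,\bar p\,\mathrm{vol}(U)\}$, so that $\mathbb P(X\in U)\le p$. If $\lambda\ge p$, return $(\pi,0)$ immediately. Otherwise put

$$n_1=\lceil C_1LKkp/\lambda^2\rceil .$$

Then $n_1p\ge C_1LKk$ and $3n_1\le N$.

**Learning.** For $n_1$ rounds, pass the visits to $U$ to EXP4.P, with $H=\lceil2n_1p\rceil$ and $\delta=e^{-L}$. The experts are the uniform policy and the policies in the definition of $\mathrm{opt}(U,k)$. There are at most $e^{kL}$ of them. Follow $\pi$ outside $U$, and after $H$ visits.

By the Chernoff bound there are at most $H$ visits, except with probability $e^{-L}$. In that case we complete the sequence with zero-reward rounds, and the cited theorem applies.

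Let $\rho^*$ attain $\mathrm{opt}(U,k)$. The variables

$$\mathbf 1\{X_t\in U\}\big(\langle\rho^*(X_t),r_t\rangle-r_t(A_t)\big)$$

lie in $[-1,1]$. Their conditional means are $V(\rho^*)-V(\pi_t)$, and their conditional second moments are at most $p$. Adding Freedman's inequality to the EXP4.P bound gives, except with total probability $3e^{-L}$,

$$\sum_{t\le n_1}\big(V(\rho^*)-V(\pi_t)\big)\le O\big(\sqrt{KkLn_1p}\big)\le n_1\lambda/3,$$

provided that $C_1$ is large. Let $\rho$ be the average of these $n_1$ policies. Then $V(\rho)\ge V(\rho^*)-\lambda/3\ge V(\pi)-\lambda/3$.

**Certification.** Play $\rho$ for $n_1$ rounds and $\pi$ for $n_1$ rounds. Let $\hat a$ be the difference between the two averages of $r_t(A_t)\mathbf 1\{X_t\in U\}$. By Bernstein's inequality, $\hat a$ is within $\lambda/3$ of $V(\rho)-V(\pi)$, except with probability $4e^{-L}$. Return $\ell=\hat a-\lambda/3$. The stated inequalities follow, and the cost is at most $2n_1\lambda/3\le\lambda N$. ∎

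### A.2. Proof of Lemma 4.2

Write $n=K/\sigma^2$.

**Step 1: Duration and cost.** Assume for the cost bounds that all calls to Fit meet their guarantees. The duration bounds hold regardless.

In a block trial,

$$\theta k\le48\varepsilon^2/\sigma^2+1\le49\varepsilon^2/\sigma^2.$$

The trial therefore lasts at most $196L^3n\le L^4n$ rounds and costs at most $\varepsilon L^4n$.

In a cell trial, $\lambda\ge\gamma/(2W)>\varepsilon/(2W^2)$. By (1), the simultaneous calls last at most

$$\frac{4L^3Kv}{W\lambda^2}\le\frac{16L^3KvW^3}{\varepsilon^2}\le L^4n$$

rounds. Each cell $c$ costs at most $2L^3K\,\mathrm{vol}(c)/\lambda$. Together they cost at most $8L^3K\theta'/\lambda\le8L^5\varepsilon n$.

If the final call of the cell trial is made, fewer than $4\varepsilon/\lambda<8W^2$ cells were flagged. Hence $\mathrm{vol}(U)\le8W^2v$, and also $k\le3W$. By (1), this call lasts at most $24L^3KvW^3/\varepsilon^2\le L^4n$ rounds and costs at most $\varepsilon L^4n$.

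There are at most $L^4$ pairs of trials. In total they last at most $3L^8n$ rounds and cost at most $10L^9\varepsilon n$. This proves (i). Claim (ii) holds because certificates are lower bounds on gains, and gains on disjoint cells add.

**Step 2: Assigning a type to each useful leaf.** Let $G=V(\pi^*)-V(\pi)$ satisfy the hypothesis of (iii). For a subset $E$ of a leaf $g$ of $\pi^*$, let $\mathrm{adv}(E)$ be the gain from playing the arm of that leaf on $E$. These gains are additive, and their sum over all leaves is $G$.

Discard the leaves with $\mathrm{adv}(g)<1/T$. They contribute at most $m/T\le\sigma\sqrt m\le G/2$.

Fix a remaining leaf $g$. Let its $i$-th side length lie in $(2^{-s_i-1},2^{-s_i}]$, and put $j=\sum_is_i$. Since $1/T\le\bar p\,\mathrm{vol}(g)\le\bar p2^{-j}$, we have $j\le J$.

Put $z_i=\lfloor s_i/b\rfloor$. Then $j\ge b\sum_i z_i\ge j-d(b-1)\ge3j/4$, so $(j,z)$ is a frame. In every coordinate, $g$ is no longer than a block and longer than a cell. This has two consequences:

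- $g$ meets at most $2^d$ blocks;
- $g$ contains a corner of every cell that it meets.

Let $\gamma$ be the largest power of two not exceeding $4^{-d}\mathrm{adv}(g)$. Some block $D_g$ has $\mathrm{adv}(g\cap D_g)\ge2^d\gamma$.

Assign to each cell of $D_g$ that meets $g$ the position $\omega\in\{0,1\}^d$ of one of its corners lying in $g$. For some $\omega$, the cells assigned $\omega$ satisfy $\sum_c\mathrm{adv}(g\cap c)\ge\gamma$. We say that $g$ *owns* these cells.

The owned cells with $\mathrm{adv}(g\cap c)<\gamma/(2W)$ contribute less than $\gamma/2$. For each of the others, round $\min\{\mathrm{adv}(g\cap c),\gamma\}$ down to a power of two. The rounded values lie in $[\gamma/(2W),\gamma]$ and sum to at least $\gamma/4$. So for some $\lambda$, at least $\max\{1,\gamma/(4L\lambda)\}$ owned cells have $\mathrm{adv}(g\cap c)\ge\lambda$. We call these cells *good*.

The *type* of $g$ is its frame together with $(\omega,\gamma,\lambda)$. There are at most $L^3$ types, and $\mathrm{adv}(g)\le2\cdot4^d\gamma$. Some type therefore has $m'\le m$ leaves with $m'\gamma\ge G/L^5$. Consequently

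$$m'\gamma\ge L\varepsilon,\qquad m'\gamma^2\ge\sigma^2. \tag{2}$$

From now on we consider only leaves of this type, and the trials with its parameters. Distinct leaves own distinct cells, because the $\omega$-corner of a cell lies in at most one leaf. In particular, at most $W$ leaves share the same block $D_g$.

If $U$ contains $D_g$ for $k$ of these leaves, then the boxes $g\cap D_g$ show that $\mathrm{opt}(U,k)\ge k\gamma\ge3\varepsilon$. In that case $\mathrm{Fit}(U,k,\varepsilon)$ returns a certificate of at least $2\varepsilon$.

**Step 3: Each repetition draws a successful sample with probability at least $1/2$.**

*Case 1: $\theta=1$.* The block trial keeps every block, and $m'\ge k$ by (2).

*Case 2: $\theta<1$ and $\varepsilon\ge W\gamma$.* Let $Z$ count the leaves whose block is kept. By (2),

$$\mathbb EZ=\theta m'\ge16\varepsilon/\gamma\ge16W,\qquad\mathrm{Var}\,Z\le W\,\mathbb EZ.$$

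By Chebyshev's inequality, $Z\ge8\varepsilon/\gamma$ with probability at least $3/4$, and then $Z\ge k$. By Markov's inequality, the volume check fails with probability at most $1/4$.

*Case 3: $\theta<1$ and $\varepsilon<W\gamma$.* The cell trial is run, and $\gamma<\sigma^2/(16\varepsilon)\le\varepsilon$. Let $Z$ count the leaves with a kept good cell. These events are independent across leaves. Since $1-(1-\theta')^{N}\ge\frac12\min\{1,\theta'N\}$, each has probability at least

$$\tfrac12\min\{1,\;L\varepsilon\gamma/(4\sigma^2)\}.$$

By (2), $\mathbb EZ\ge L\varepsilon/(8\gamma)\ge16\varepsilon/\gamma\ge16$. Also $\mathrm{Var}\,Z\le\mathbb EZ$. As in Case 2, with probability at least $1/2$ we have $Z\ge k$ and the volume check passes.

Every kept good cell $c$ has $\mathrm{opt}(c,1)\ge\lambda$ and is therefore flagged. Either the flagged certificates already sum to $2\varepsilon$, or $U$ contains the blocks of $k$ leaves. In both cases the trial succeeds.

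**Step 4: Failure probability.** All $L$ repetitions miss with probability at most $2^{-L}$. There are at most $L^4(2+2^{2J+d})$ calls to Fit, each failing with probability at most $7e^{-L}$. For large $C_0$ the total is at most $T^{-2}$. ∎

### A.3. Proof of Theorem 5.1

We may assume $m\le T$, since otherwise both bounds are trivial. Round the thresholds of $\pi^*$ to multiples of $2^{-J}$. This changes its decisions on a set of probability at most $m\bar p2^{-J}\le m/T$. We work with the rounded tree.

Any call that fits within the horizon has $\sigma\ge T^{-1/2}$, and there are at most $T$ calls. So, except with probability $1/T$, all calls satisfy Lemma 4.2. We work on this event.

The gap $V(\pi^*)-V(\pi)$ never increases. Let $G_e$ be its value at the start of epoch $e$, and put $\tau_e=L^6\sqrt m\,2^{-e}$.

**The gap satisfies $G_e\le2\tau_e$.** This is clear for $e=0$. Suppose that it holds for $e$, and that the gap is still at least $\tau_e$ when the epoch ends. Then the gap was at least $\tau_e$ at the end of every sweep.

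By (iii), the failing call of each sweep had $\varepsilon>\tau_e/L^6\ge\sigma$. It was therefore preceded by a success at $\varepsilon/2$, which reduced the gap by at least $\varepsilon>\tau_e/L^6$. The $L^6$ sweeps thus reduced the gap by more than $\tau_e$, to below $\tau_e$. This contradiction gives $G_{e+1}<\tau_e=2\tau_{e+1}$.

**The average regret per round in epoch $e$ is at most $3\tau_e$.** By (i), a call with $\varepsilon=\sigma$ has average regret at most $G_e+\sigma$.

A call with $\varepsilon>\sigma$ follows a success that gained at least $\varepsilon$. Its baseline has gap at most $G_e-\varepsilon$, so its average regret is at most $G_e$. The final stretch, in which the baseline is played, also has regret at most $G_e$ per round.

**Summation.** A success requires $2\varepsilon\le1$, so a sweep makes at most $e+1\le L$ calls. The length $T_e$ of epoch $e$, including any final stretch, is therefore at most $L^{18}K4^e$. Since also $T_e\le T$,

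$$3\tau_eT_e\le3L^6\sqrt m\,2^{-e}\sqrt{T\cdot L^{18}K4^e}=3L^{15}\sqrt{KmT}.$$

There are at most $L$ epochs. Adding the rounding error and the exceptional event gives $R(T,\pi^*)\le L^{17}\sqrt{KmT}$.

If $e$ is the last epoch, then $T\le2L^{18}K4^e$. The final gap is thus at most $2\tau_e\le3L^{15}\sqrt{Km/T}$, which gives $S(T,\pi^*)\le L^{17}\sqrt{Km/T}$.

Finally, $\Lambda\ge2$, so $L^{17}\le\Lambda^C$ for a universal $C$. ∎

## B. Proof of the Lower Bound

The construction hides two things. The features that define the groups are random, so the learner cannot concentrate its experiments on any one group. Within each group the reward follows a separate random parity, so weak evidence from different groups cannot be pooled.

### B.1. Construction

Set

$$q=1+\lceil7/\kappa\rceil,\qquad C_\kappa=w=q2^q,\qquad m_\kappa=4^{q+3}.$$

For an integer $h$, write $h'=\lceil3h/q\rceil$. Take the largest $h$ with $h+h'\le\log_2m$, and put

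$$M=2^h,\qquad Q=M^{1-4/(q-1)}.$$

Then $M\ge2^{q+3}\ge2^{12}$. Maximality of $h$ gives $M^{1+3/q}>m/8$, and hence

$$Q\ge(m/8)^{1-7/(q-1)}\ge m^{1-\kappa}/8.$$

Define

$$\Delta=\min\Big\{\frac1{2q},\frac Q{64B}\Big\},\qquad n_0=\lfloor\Delta^{-2}\rfloor,\qquad n=\frac{32B}{\Delta}.$$

Using $n_0\ge1/(2\Delta^2)$ and $B\ge\sqrt T$, we obtain

$$n_0\ge2q,\qquad n\le Qn_0,\qquad\Delta^2T\le M^2/4096,\qquad T/n_0\le M^2. \tag{3}$$

The two arms have independent Bernoulli rewards. Arm 0 has mean $\frac12+\frac\Delta4$, and arm 1 has mean $\frac12(1+\Delta f(x))$. A *pull* means a play of arm 1. The history includes the learner's random seed, and we let it include all past rewards of arm 0.

In the null instance $f=0$. We write $\mathbb P_0$ for its law.

For the alternatives, let $\xi_i(x)=1$ if $x_i\ge\frac12$, and $\xi_i(x)=-1$ otherwise. Divide $(h+h')w\le d$ coordinates into $h+h'$ bundles of size $w$. Draw $f$ in two stages.

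1. Choose one coordinate uniformly from each of the first $h$ bundles. Call the resulting set $I$. The signs $(\xi_i)_{i\in I}$ divide the contexts into $M$ groups.
2. Independently for each group, choose a uniform sign and one uniform coordinate from each of the last $h'$ bundles. On that group, $f$ is the chosen sign times the product of the chosen $\xi_i$.

The function $f$ is constant on the leaves of a tree with $2^{h+h'}\le m$ leaves, and it equals $1$ on half of the cube. The optimal policy $\pi^*\in\Pi_m$ pulls exactly where $f=1$. Its value exceeds that of arm 0 by $\Delta/8$.

### B.2. No Group Is Explored Heavily

Let $\mathcal G_t$ be the event that no group receives more than $n_0$ pulls before round $t$. Under $\mathbb P_0$, draw $I$ independently of the interaction.

**Lemma B.1.** Averaged over $I$, we have $\mathbb P_0(\mathcal G_{T+1})\ge3/4$.

*Proof.* Under the null, each pull costs $\Delta/4$. The total number $N_1$ of pulls thus has mean at most $4B/\Delta$, and $\mathbb P_0(N_1>n)\le1/8$.

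For $q$ contexts, let $\phi$ be the probability over $I$ that they all fall in one group. It is the product, over the first $h$ bundles, of the fraction of coordinates on which their signs all agree.

For independent contexts, each coordinate agrees independently with probability $\nu=2^{1-q}$. The $q$-th moment of one such fraction is the probability that $q$ uniform draws from the bundle all hit agreeing coordinates. Each draw is either a repeat, with probability at most $q/w\le\nu$, or a fresh coordinate, which agrees with probability $\nu$. The moment is therefore at most $(2\nu)^q$, and

$$(\mathbb E\phi^q)^{1/q}\le(2\nu)^h=M^{2-q}.$$

Consider ordered $q$-tuples of distinct rounds. On $\{N_1\le n\}$, at most $n^q$ of them consist entirely of pulls. By Hölder's inequality, however the pulls were selected,

$$\sum_{\text{tuples of pulls}}\phi\le n^{q-1}\Big(\sum_{\text{all tuples}}\phi^q\Big)^{1/q}.$$

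By Jensen's inequality, the right side has expectation at most $n^{q-1}TM^{2-q}$.

A group with more than $n_0$ pulls contains at least $(n_0/2)^q$ tuples of pulls. Markov's inequality and (3) give

$$\mathbb P_0(N_1\le n,\ \mathcal G_{T+1}^c)\le2^q\Big(\frac n{n_0}\Big)^{q-1}\frac T{n_0}\,M^{2-q}\le2^qM^{q-5}M^2M^{2-q}=\frac{2^q}M\le\frac18. \qquad∎$$

### B.3. Lightly Explored Groups Reveal Little

Fix $I$. Define a truncated model $\mathbb P'$ as follows. The second stage of $f$ is drawn as above, but only the first $n_0$ pulls in each group follow $f$. Later pulls in that group return fair coins.

Let $\bar f_t$ be the posterior mean of $f$ under $\mathbb P'$, given the history before round $t$. We regard it as a function of that history. Norms are taken under the uniform distribution.

**Lemma B.2.** For all $t\le T+1$, we have $\mathbb E_0\|\bar f_t\|_2^2\le11/M^3$. The laws of the history under $\mathbb P_0$ and $\mathbb P'$ differ by at most $1/40$ in total variation.

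*Proof.* Fix a group. Let $F=w^{h'}\ge M^3$ be the number of available parities $\chi$, and write $Y_s=2r_s(1)-1$. The posterior weight of the signed parity $\pm\chi$ is proportional to

$$\mathcal L_{\pm\chi}=\prod_s\big(1\pm\Delta\chi(X_s)Y_s\big).$$

The product runs over the pulls in this group before round $t$, up to the first $n_0$.

Since $\mathcal L_\chi\mathcal L_{-\chi}\ge(1-\Delta^2)^{n_0}$, the inequality of arithmetic and geometric means gives

$$\sum_\chi(\mathcal L_\chi+\mathcal L_{-\chi})\ge2F(1-\Delta^2)^{n_0/2}.$$

The parities are orthonormal on the group. The mean square of $\bar f_t$ there is therefore

$$\frac{\sum_\chi(\mathcal L_\chi-\mathcal L_{-\chi})^2}{\big(\sum_\chi(\mathcal L_\chi+\mathcal L_{-\chi})\big)^2}\le\frac{\sum_\chi(\mathcal L_\chi^2+\mathcal L_{-\chi}^2)}{4F^2(1-\Delta^2)^{n_0}}.$$

Under $\mathbb P_0$, the square $\mathcal L_{\pm\chi}^2$ divided by $(1+\Delta^2)^{\text{number of factors}}$ is a martingale. Hence $\mathbb E_0\mathcal L_{\pm\chi}^2\le(1+\Delta^2)^{n_0}$, and

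$$\mathbb E_0\|\bar f_t\|_2^2\le\frac1{2F}\Big(\frac{1+\Delta^2}{1-\Delta^2}\Big)^{n_0}\le\frac{e^3}{2F}\le\frac{11}{M^3}.$$

Under $\mathbb P'$, a pull in round $t$ has conditional mean either $\frac12$ or $\frac12(1+\Delta\bar f_t(X_t))$. The Kullback–Leibler divergence from a fair coin to this law is at most $\Delta^2\bar f_t(X_t)^2$. The context $X_t$ is uniform and independent of the past. The chain rule and (3) therefore give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P')\le\Delta^2\sum_{t\le T}\mathbb E_0\|\bar f_t\|_2^2\le\frac{11}{4096M}.$$

Pinsker's inequality and $M\ge2^{12}$ complete the proof. ∎

### B.4. Proof of Theorem 5.2

Fix $I$ and a round $t\le T+1$. On $\mathcal G_t$, the true and truncated models give the same joint law to $f$ and the history. On that event, the conditional expected advantage of $\pi_t$ over arm 0 is

$$\int\pi_t(1\mid x)\Big(\frac\Delta2\bar f_t(x)-\frac\Delta4\Big)\,dx\le\frac\Delta2\|\bar f_t\|_1 .$$

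Outside $\mathcal G_t$, the regret is nonnegative because $\pi^*$ is optimal. Averaging over the second stage of $f$, we obtain

$$\mathbb E[V(\pi^*)-V(\pi_t)]\ge\frac\Delta8\,\mathbb P'(\mathcal G_t)-\frac\Delta2\,\mathbb E'\|\bar f_t\|_1.$$

By Lemma B.2, $\mathbb P'(\mathcal G_t)\ge\mathbb P_0(\mathcal G_t)-\frac1{40}$. Since $\|\bar f_t\|_1\le1$, the same lemma gives

$$\mathbb E'\|\bar f_t\|_1\le\sqrt{11/M^3}+\tfrac1{40}\le\tfrac1{20}.$$

Averaging over $I$ and applying Lemma B.1 yields

$$\mathbb E[V(\pi^*)-V(\pi_t)]\ge\Delta\Big(\frac3{32}-\frac1{320}-\frac1{40}\Big)\ge\frac\Delta{16}.$$

Summing over $t\le T$ shows that some $f$ has cumulative regret at least $T\Delta/16$. Taking $t=T+1$ shows that some $f$ has simple regret at least $\Delta/16$. Finally,

$$\Delta\ge\min\Big\{\frac1{2q},\;\frac{m^{1-\kappa}}{512B}\Big\},$$

so $c_\kappa=1/(8192q)$ suffices. ∎

## C. Proofs of Proposition 5.4 and Corollary 5.5

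**Proof of Proposition 5.4.** Consider trees with at most $T$ leaves and thresholds that are multiples of $2^{-J}$. At most $(4dK(2^J+1))^m$ of them have exactly $m$ leaves. Spread prior mass $2^{-m}$ evenly over these, and normalize. A tree with $m$ leaves then has prior weight $p(\pi^*)$ satisfying

$$\ln(1/p(\pi^*))=O\big(m\log(dK\bar pT)\big).$$

Run EXP4 (Auer et al., 2002) in its loss-based form, with this prior and learning rate $\eta$. Its standard expected regret bound is $\ln(1/p(\pi^*))/\eta+\eta KT/2$. Take $\eta=B/(KT)$. Rounding the thresholds adds at most $m\le mKT/B$, and the claim is trivial for $m>T$. ∎

**Proof of Corollary 5.5.** The first upper bound is Theorem 5.1. For the second, apply Proposition 5.4 with $B=T^{2/3}$, together with the trivial bound $T$. The regret is at most

$$T^{2/3}+\min\big\{T,\;O\big(mT^{1/3}\log(dT)\big)\big\}=O\big(T^{1/6}\sqrt{mT\log(dT)}\big).$$

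For the lower bounds, suppose that $P\ge1$ is attainable. Then the hypothesis of Theorem 5.2 holds with $B=P\sqrt T$. Take

$$m=\big\lfloor\min\{T^{2/3},\,2^{d/C_\kappa}\}\big\rfloor .$$

If $m\ge m_\kappa$, that theorem gives

$$P\sqrt{mT}\ge c_\kappa\min\{T,\;m^{1-\kappa}\sqrt T/P\}.$$

So either $P\ge c_\kappa\sqrt{T/m}\ge c_\kappa m^{1/4}$, or $P^2\ge c_\kappa m^{1/2-\kappa}$. In both cases

$$P\ge c_\kappa m^{1/4-\kappa/2}.$$

If $m<m_\kappa$, the same inequality holds with a smaller constant, because $P\ge1$.

Taking $\kappa=1/4$ gives the first lower bound. If $d\ge C_\kappa\log_2T$, then $m=\lfloor T^{2/3}\rfloor$, which gives the second. ∎
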